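# The Price of Replacing Optimism by Linear Optimization over Adaptively Chosen Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic policies for the $d$-dimensional stochastic linear bandit attain regret $\tilde O(d\sqrt T)$ in $T$ rounds by repeatedly maximizing $c'x+\beta\sqrt{x'Qx}$ over the vertices of a polytope, which is $\mathcal{NP}$-hard. We determine how much is lost when the polytopes are chosen adaptively and are accessible only through linear optimization oracles. To our knowledge, the best previous bound with polynomially many oracle calls is $\tilde O(d^{3/2}\sqrt T)$. We give a policy with polynomially many calls and expected regret $\tilde O(d^{5/4}\sqrt T)$. It re-optimizes over the polytopes of earlier rounds. For polynomial horizons $T\ge d^3$, we prove that no policy with polynomially many calls does better, up to logarithmic factors. Thus the statistically optimal rate is unattainable in this oracle model. For the same horizons, if only the current polytope can be queried, then the exponent $3/2$ of Thompson sampling is optimal.

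**Keywords:** linear bandits, optimism, linear optimization oracle, oracle complexity, Thompson sampling, cutting planes.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be a polytope with vertex set $V_X$, let $Q\succeq0$ and $\beta>0$, and consider

$$\max_{x\in V_X}\; c'x+\beta\sqrt{x'Qx}. \tag{1}$$

Atamtürk and Gómez (2017) approximate (1) within $4/5$ when $Q$ is diagonal, the vertices are binary and $c'x\ge0$ on $X$. The Lagrangian version of their method needs only a linear optimization oracle for $X$. One motivation they give is that the optimistic bandit policies of Dani et al. (2008) and Rusmevichientong and Tsitsiklis (2010) solve (1) in every round.

A constant-factor guarantee does not settle this application, since it allows a constant loss per round. Hardness of (1) does not settle it either, since a good policy need not solve (1). We therefore study the underlying question: *what regret is attainable with linear optimization alone?*

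**The model.** Let $\mathbb B$ be the Euclidean unit ball, let $d,T\ge2$, and let $\theta^*\in\mathbb B$ be unknown. In round $t=1,\dots,T$ the environment presents a polytope $X_t\subseteq\mathbb B$. Its choice is *adaptive*: it may depend on $\theta^*$, on earlier actions and rewards, and on private randomness. The policy accesses $X_t$ through an oracle that, given $q\neq0$, returns a maximizer of $q'x$ over $X_t$. It then selects $x_t\in X_t$ and observes $y_t=x_t'\theta^*+\eta_t$. Given the past and $x_t$, the noise $\eta_t$ is centered and 1-subgaussian. The regret is

$$R_T=\mathbf E\sum_{t=1}^T\Big(\max_{x\in X_t}x'\theta^*-x_t'\theta^*\Big).$$

In round $t$, a policy *with recall* may query any of $X_1,\dots,X_t$. A policy *without recall* may query only $X_t$, although it may store all earlier answers.

**Theorem 1.** *There is a randomized policy with recall that makes $\mathrm{poly}(d,T)$ oracle calls and, in every such environment, satisfies*

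$$R_T=O\big(d^{5/4}\sqrt T\,\log^3(dT)\big).$$

*Its remaining work consists of polynomially many real arithmetic operations, random draws and convex quadratic programs of polynomial size.*

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ such that the following holds whenever $d^3\le T\le M\le e^{c_0d}$. For every randomized policy with recall that makes at most $M$ oracle calls, some $\theta^*\in\mathbb B$ and some adaptive environment with standard normal noise give*

$$R_T\ge c_1\,d^{5/4}\sqrt T\,/\,(\ln M)^{1/4}.$$

*For policies without recall, the bound improves to $R_T\ge c_1\,d^{3/2}\sqrt T/(\ln M)^{1/2}$.*

For $d^3\le T\le\mathrm{poly}(d)$, the minimax regret is therefore as follows, up to logarithmic factors.

| Access to the polytopes | Regret | Upper bound | Lower bound |
|---|---|---|---|
| Unlimited | $d\sqrt T$ | Abbasi-Yadkori et al. (2011) | Dani et al. (2008), Rusmevichientong and Tsitsiklis (2010) |
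| Polynomially many calls, with recall | $d^{5/4}\sqrt T$ | Theorem 1 | Theorem 2 |
| Polynomially many calls, without recall | $d^{3/2}\sqrt T$ | Agrawal and Goyal (2013) | Theorem 2 |

**Connections to earlier work.** Dani et al. (2008) avoid (1) by using a polyhedral confidence region, at the cost of a factor $\sqrt d$. The same factor appears in the bounds for Thompson sampling (Agrawal and Goyal 2013, Abeille and Lazaric 2017) and for the spanner method of Zhu et al. (2022). Hamidi and Bayati (2020) show that Thompson sampling needs the variance inflation responsible for this factor. Theorem 2 instead applies to all policies, whatever their computing power. For a fixed action set the factor can be removed efficiently (Hazan and Karnin 2016), and a recent preprint does so with one oracle call per round (arXiv:2612.40460).

We borrow several devices. Hiding a point from an oracle behind a ball is the idea in the norm maximization lower bounds of Brieden et al. (2001). Our exploration combines barycentric spanners (Awerbuch and Kleinberg 2008) with inverse gap weighting, as in Zhu et al. (2022). Our estimators adapt the decorrelation weights of Deshpande et al. (2018), and our potential function comes from Abbasi-Yadkori et al. (2012). The new step is to test the current parameter estimate against each old polytope, using only rewards observed *after* that polytope was chosen. These tests are convex constraints, and the old oracles separate them.

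Section 2 describes where the two kinds of access arise. Section 3 proves Theorem 2. Section 4 presents the policy and bounds its regret, and Section 5 supplies its subroutines. Section 6 concludes.

## 2. Applications

**2.1. Combinatorial decisions with features.** Let $Z_t$ be a path, assignment or matroid polytope, or any polytope given by linear inequalities. Let a known matrix $A_t$ map decisions to features, with $X_t=A_tZ_t\subseteq\mathbb B$. An oracle call maximizes $(A_t'q)'z$ over $Z_t$, and storing $(A_t,Z_t)$ provides recall. Our policy plays only oracle answers, so its decisions can be taken to be vertices of $Z_t$. Its regret bound does not depend on the size of $Z_t$. Adaptivity arises, for example, when earlier sales determine which products remain available.

**2.2. Transient access.** When the oracle is a live service, such as a routing engine, earlier states of the system may no longer be available for queries. The second part of Theorem 2 shows that this restriction has a polynomial cost in the worst case.

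## 3. Complexity

In this section we prove Theorem 2. Fix the policy and set

$$\sigma=\frac1{2\sqrt d},\qquad r=\frac{2d}{\sqrt T},\qquad \Lambda=8\sqrt{\ln M},\qquad \alpha^2=\begin{cases}\Lambda/(20\sqrt d)&\text{with recall,}\\ 1&\text{without recall.}\end{cases}$$

Then $\sigma^2r^2T=d$ and $r\le2/\sqrt d$. If $c_0$ is small enough, the hypotheses force $d$ to be large, $\alpha\le1$, and $\alpha\sqrt d\ge120\Lambda$. Fix a polytope $Y$ with $\frac r2\mathbb B\subseteq Y\subseteq r\mathbb B$. All oracles return the lexicographically smallest optimal vertex.

**3.1. The environment.** Draw $\vartheta\sim N(0,I)$ and let $\theta^*=\sigma\vartheta$. The environment maintains a vector $m$, defined below, and proceeds in phases. At the start of phase $p$ it sets $m_p=m$, draws a fresh $g_p\sim N(0,I)$, and forms

$$z_p=\alpha(\vartheta-m_p)+g_p,\qquad v_p=\frac{r}{2\Lambda}z_p .$$

Throughout the phase it presents $\operatorname{conv}(Y\cup\{v_p\})$. If $\|v_p\|>1$, it presents $Y$ instead.

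The phase ends after the first round at which $\alpha\|m-m_p\|>\Lambda/2$. Against a policy with recall, $z_p$ is then *recorded*, and $m$ is updated before the next phase starts. Against a policy without recall nothing is recorded. When $k$ vectors have been recorded,

$$\Gamma^{-1}=(1+k\alpha^2)I+\sigma^2\sum_u x_ux_u',\qquad m=\Gamma\Big(\sigma\sum_u x_uy_u+\alpha\sum_{p\le k}(z_p+\alpha m_p)\Big), \tag{2}$$

where $u$ ranges over the completed rounds.

**3.2. An ideal game.** A *probe* in phase $p$ is either a query to the polytope of that phase or a nonzero action selected during it. A probe $q$ is *exposing* if $q'z_p\ge\Lambda\|q\|$.

If $q$ is not exposing, then $q'v_p<r\|q\|/2\le\max_{x\in Y}q'x$. Hence a non-exposing query receives the same answer as it would from $Y$. A non-exposing feasible action $x$ satisfies $\|x\|^2\le\max_{w\in Y}x'w\le r\|x\|$, so $\|x\|\le r$.

In the *ideal game*, queries to the current phase's polytope are answered using $Y$, and any action of norm greater than $r$ is replaced by $0$. Queries to earlier phases, if allowed, are answered correctly. We extend the policy arbitrarily, within its budget of calls, to histories that cannot occur in the real game. With shared randomness, the two games coincide until the first exposing probe.

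The *history* of the ideal game consists of the policy's random seed, the rewards and the recorded vectors. It determines all queries, answers, actions and phase boundaries.

**Lemma 1.** *In the ideal game, the law of $\vartheta$ given the history is $N(m,\Gamma)$, and $\Gamma\preceq I$. If $k\le\alpha^{-2}$, then $\operatorname{tr}\Gamma\ge d/3$.*

*Proof.* The observations $y_u=\sigma x_u'\vartheta+\eta_u$ and $z_p+\alpha m_p=\alpha\vartheta+g_p$ are linear in $\vartheta$. Their coefficients and timing are determined by the preceding history. Their noises are standard normal and independent of $\vartheta$ and of that history, because $g_p$ has no effect on the history until $z_p$ is recorded. Gaussian conjugacy gives (2).

If $k\le\alpha^{-2}$, then $\operatorname{tr}\Gamma^{-1}\le2d+\sigma^2r^2T=3d$. Hence $\operatorname{tr}\Gamma\ge d^2/\operatorname{tr}\Gamma^{-1}\ge d/3$. □

**Lemma 2.** *With probability at least $1/2$ in the ideal game, no probe is exposing, $\|\vartheta\|\le2\sqrt d$, and every phase satisfies, with $\xi_p=\vartheta-m_p$,*

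$$\frac d6\le\|\xi_p\|^2\le4d,\qquad \|g_p\|\le2\sqrt d,\qquad |\xi_p'm_p|\le\Lambda\|m_p\|,\qquad |g_p'\vartheta|\le\Lambda\|\vartheta\|. \tag{3}$$

*Proof.* Given the history at a probe $q$, the variable $q'z_p$ is normal. Its mean is $\alpha q'(m-m_p)\le\Lambda\|q\|/2$ and its variance is at most $2\|q\|^2$. The probe is therefore exposing with probability at most $e^{-\Lambda^2/16}=M^{-4}$. There are at most $2M$ probes.

The posterior mean is a martingale that starts at $0$ and has $\mathbf E\|m\|^2\le d$. Its increments over distinct phases are orthogonal in $L^2$, and each completed phase has an increment of squared length more than $\Lambda^2/(4\alpha^2)$. So the expected number of completed phases is at most $4\alpha^2d/\Lambda^2$. With recall, Markov's inequality shows that $k$ exceeds $\alpha^{-2}$ with probability at most $4\alpha^4d/\Lambda^2=1/100$. Without recall, $k=0$.

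Now condition on the start of a phase with $k\le\alpha^{-2}$. By Lemma 1, $\xi_p\sim N(0,\Gamma)$ with $\operatorname{tr}\Gamma\ge d/3$ and $\operatorname{tr}\Gamma^2\le d$. The inequality

$$\Pr\big(\|\xi_p\|^2\le\operatorname{tr}\Gamma-2\sqrt{a\operatorname{tr}\Gamma^2}\big)\le e^{-a}$$

of Laurent and Massart (2000) gives $\Pr(\|\xi_p\|^2<d/6)\le e^{-d/144}$. Each of $\|\xi_p\|$, $\|g_p\|$ and (unconditionally) $\|\vartheta\|$ exceeds $2\sqrt d$ with probability at most $e^{-d/2}$. Each inner product bound in (3) fails with probability at most $2e^{-\Lambda^2/2}$. A union bound over at most $T\le M\le e^{c_0d}$ phases completes the proof. □

*Proof of Theorem 2.* On the event of Lemma 2 we have $\theta^*\in\mathbb B$ and $\|v_p\|\le4/\Lambda\le1$, and the two games coincide. Since $\|m_p\|\le4\sqrt d$,

$$z_p'\vartheta=\alpha\|\xi_p\|^2+\alpha\xi_p'm_p+g_p'\vartheta\ge\frac{\alpha d}6-6\Lambda\sqrt d .$$

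Every action has expected reward at most $2\sigma r\sqrt d$. So each round has regret at least

$$\sigma r\Big(\frac{\alpha d}{12\Lambda}-5\sqrt d\Big)\ge\sqrt{\frac dT}\cdot\frac{\alpha d}{24\Lambda}.$$

Regret is nonnegative in the real game. Averaging over those $\vartheta$ with $\theta^*\in\mathbb B$, we find a fixed $\theta^*\in\mathbb B$ for which $R_T\ge\alpha d^{3/2}\sqrt T/(48\Lambda)$. Substituting the two values of $\alpha$ gives the two bounds. □

## 4. Regret analysis

Write $\|z\|_A^2=z'Az$, and set

$$L=\lceil\log_2(2dT)\rceil,\qquad \kappa=d^{-1/2},\qquad \rho=\frac{d^{5/4}L^3}{\sqrt T},\qquad \varepsilon=\frac1T .$$

We must show that $R_T=O(\rho T)$. Since $R_T\le2T$, we may assume $\rho\le1$, and hence $T\ge d^{5/2}$. Define

$$V_t=I+\sum_{u<t}x_ux_u',\qquad K_t=(\kappa V_t)^{-1}.$$

From $\det V_{t+1}=(1+\|x_t\|^2_{V_t^{-1}})\det V_t$ and $a\le2\ln(1+a)$ on $[0,1]$, we get

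$$\sum_{t\le T}\|x_t\|_{K_t}^2\le\frac2\kappa\ln\det V_{T+1}\le\frac{2dL}\kappa. \tag{4}$$

We use three known results.

**(F1)** *Online regression* (Vovk 2001; Azoury and Warmuth 2001). The predictions $\tilde y_t=x_t'V_{t+1}^{-1}\sum_{u<t}x_uy_u$ satisfy, for every data sequence and every $\theta$,

$$\sum_t(\tilde y_t-y_t)^2-\sum_t(x_t'\theta-y_t)^2\le\|\theta\|^2+\max_ty_t^2\cdot\ln\det V_{T+1}.$$

**(F2)** *Matrix Freedman inequality* (Tropp 2011). Let $W_u$ be symmetric $d\times d$ martingale differences with $W_u\preceq I$ and $\sum_u\mathbf E[W_u^2\mid\text{past}]\preceq I$. Then for $a\ge0$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_uW_u\Big)\ge a\Big)\le d\,e^{-a^2/(2+2a/3)}.$$

**(F3)** *Talagrand's comparison inequality* (Vershynin 2018, Theorems 8.5.5 and 8.6.1). Let $K\succ0$ and $g\sim N(0,K)$. Suppose a random vector $\zeta$ satisfies $\Pr(|z'\zeta|>a\tau\|z\|_K)\le2e^{-a^2}$ for all $z$ and all $a\ge0$. Then for each bounded set $B$ and each $a\ge 0$, with probability at least $1-2e^{-a^2}$,

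$$\sup_{b\in B}|b'\zeta|\le C\tau\Big(\mathbf E\sup_{b\in B}|b'g|+a\sup_{b\in B}\|b\|_K\Big),$$

where $C$ is an absolute constant.

**4.1. A norm for each round.** Round $t$ starts from an estimate $\mu_t$, specified in Section 4.3. Let $\bar x_t$ be an oracle answer maximizing $\mu_t'x$ over $X_t$, and let $\Delta_t(x)=\mu_t'(\bar x_t-x)\ge0$. Let $\mathcal S=\{1,2,4,\dots,S\}$, where $S$ is the least power of two with $\rho S^2\ge2$. Define

$$b(x,h)=\frac{h\,(x-\bar x_t)}{\rho h^2+\Delta_t(x)}\qquad(x\in X_t,\ h\in\mathcal S).$$

Let $B_t$ consist of these vectors together with $d$ *auxiliary* vectors, namely $\varepsilon$ times the standard unit vectors. The norm of round $t$ is

$$N_t(z)=\max_{b\in B_t}|b'z|.$$

Section 5 implements the following operations with the oracle of $X_t$. Each non-auxiliary vector they return is some $b(x,h)$ in which $x$ is an oracle answer.

- **(S1)** Given $z$ and $\omega>0$, certify $N_t(z)\le\omega$ or return $b\in B_t$ with $|b'z|>\omega$.
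- **(S2)** Given $z$, return $b\in B_t$ with $|b'z|\ge N_t(z)/2$.
- **(S3)** Return $b_1,\dots,b_d\in B_t$ with $N_t(z)\le4\sum_{i=1}^d|b_i'z|$ for all $z$.

The policy runs (S3). It also applies (S2) to $40L$ independent samples from $N(0,K_t)$, and lets $b_0$ be an output with largest $\|b\|_{K_t}$. Put

$$w_t=\mathbf E_{g\sim N(0,K_t)}N_t(g),\qquad \hat w_t=20\sqrt d\,\|b_0\|_{K_t}.$$

Since $\mathbf E|b'g|=\sqrt{2/\pi}\,\|b\|_{K_t}$, we have

$$\|b\|_{K_t}\le\sqrt{\pi/2}\;w_t\qquad(b\in B_t). \tag{5}$$

**Lemma 3.** *Given $N_t$ and $K_t$, we have $w_t\le\hat w_t$ with probability at least $1-T^{-2}$.*

*Proof.* By (5) and the Gaussian Poincaré inequality, $\mathbf E N_t(g)^2\le(1+\pi/2)w_t^2$. The Paley–Zygmund inequality gives $\Pr(N_t(g)\ge w_t/2)\ge1/11$. Markov's inequality gives $\Pr(\|g\|_{K_t^{-1}}>5\sqrt d)\le1/25$. So with probability at least $1/20$, the output $b$ for one sample satisfies

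$$w_t\le4|b'g|\le20\sqrt d\,\|b\|_{K_t}.$$

All samples fail with probability at most $e^{-2L}\le T^{-2}$. □

Let $\gamma_0=1/4$ and $\gamma_i=1/(4d)$ for $1\le i\le d$. For each non-auxiliary $b_i=b(x^i,h_i)$, assign to $x^i$ the probability

$$p_i=\frac{\gamma_i\rho}{\rho h_i^2+\Delta_t(x^i)}\le\gamma_i .$$

Assign the remaining probability, which is at least $1/2$, to $\bar x_t$.

If some point in the support has $\|x\|_{K_t}>1$, the policy plays that point, and the round is *forced*. By (4), at most $2dL/\kappa$ rounds are forced. Otherwise the round is *regular*: the policy draws $x_t$ from the distribution, and $H_t$ denotes the distribution's second moment matrix. In all other rounds we set $H_t=0$. In every round $\operatorname{tr}(K_tH_t)\le1$, so

$$0\preceq H_t\preceq\kappa V_t. \tag{6}$$

Let $\bar H_t=H_t+\varepsilon^2I$, and let $\mathcal F_t$ describe everything that happens before $x_t$ is drawn.

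**Proposition 1.** *In a regular round, the expected regret given $\mathcal F_t$ is at most $3\rho+8\rho N_t(\theta^*-\mu_t)^2$. Moreover,*

$$N_t(z)^2\le\frac{128d^2}{\rho^2}\|z\|^2_{\bar H_t}\quad\text{for all }z,\qquad \hat w_t^2\le\frac{3200\,d}{\rho^2}\operatorname{tr}(K_t\bar H_t). \tag{7}$$

*Proof.* Let $\xi=\theta^*-\mu_t$ and $\nu=N_t(\xi)$. If $\nu>S$, the regret is at most $2\le\rho\nu^2$. Otherwise take the least $h\in\mathcal S$ with $h\ge\nu$, so that $h^2\le1+4\nu^2$. By the definition of $N_t$, we have $|\xi'(x-\bar x_t)|\le\rho h^2+\Delta_t(x)$ for all $x\in X_t$. Hence

$$(x-\bar x_t)'\theta^*\le\rho h^2,\qquad (\bar x_t-x)'\theta^*\le\rho h^2+2\Delta_t(x).$$

Apply the first inequality to an optimal action and the second to $x_t$. Since $\sum_ip_i\Delta_t(x^i)\le\rho/2$, the expected regret is at most $2\rho h^2+\rho\le3\rho+8\rho\nu^2$.

For non-auxiliary $b_i$,

$$\gamma_ib_ib_i'\preceq\frac{p_i}{\rho^2}(x^i-\bar x_t)(x^i-\bar x_t)'\preceq\frac{2p_i}{\rho^2}\big(x^ix^{i\prime}+\bar x_t\bar x_t'\big).$$

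For auxiliary $b_i$ we have $b_ib_i'\preceq\varepsilon^2I$. The probability left for $\bar x_t$ is at least $\sum_ip_i$, so summing gives $\sum_{i=0}^d\gamma_ib_ib_i'\preceq2\rho^{-2}\bar H_t$. The term $i=0$ yields the second bound in (7). The other terms yield the first, because (S3) implies $N_t(z)^2\le16d\sum_{i\ge1}(b_i'z)^2$. □

It remains to choose estimates for which $\sum_tN_t(\theta^*-\mu_t)^2$ is small. The difficulty is that the environment can tailor $N_t$ to the current estimation error. It cannot tailor $N_t$ to noise that has not yet been drawn.

**4.2. Tests based on later rewards.** For $t\le s$, define the ordered product

$$\Phi_{t,s}=(I-K_tH_t)(I-K_{t+1}H_{t+1})\cdots(I-K_{s-1}H_{s-1}),\qquad\Phi_{t,t}=I,$$

and the affine map

$$e_{t,s}(\theta)=\sum_{\substack{t\le u<s\\ u\text{ regular}}}\Phi_{t,u}K_u\,(x_uy_u-H_u\theta).$$

This map is known at the start of round $s$. Since $\Phi_{t,u}K_uH_u=\Phi_{t,u}-\Phi_{t,u+1}$,

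$$e_{t,s}(\theta)-e_{t,s}(\theta+\delta)=(I-\Phi_{t,s})\delta. \tag{8}$$

Thus $\Phi_{t,s}\delta$ is the part of an error $\delta$ that rounds $t,\dots,s-1$ leave unmeasured.

**Lemma 4.** *For all $t\le s\le T$ and all $z$:*

(a) $\displaystyle\sum_{u=t}^{s-1}\Phi_{t,u}K_uH_uK_u\Phi_{t,u}'\preceq K_t$;

(b) $\|\Phi_{t,s}z\|_{V_t}\le\|z\|_{V_s}$;

(c) $\displaystyle\sum_{u=1}^s\|\Phi_{u,s}z\|^2_{\bar H_u}\le3\kappa\|z\|_{V_s}^2$.

*Proof.* Fix $u$ and let $A=K_u^{1/2}H_uK_u^{1/2}$. By (6), $0\preceq A\preceq I$. Also $I-K_uH_u=K_u^{1/2}(I-A)K_u^{-1/2}$. From $(I-A)^2+A\preceq I$ and $K_{u+1}\preceq K_u$ we get

$$\Phi_{t,u+1}K_{u+1}\Phi_{t,u+1}'+\Phi_{t,u}K_uH_uK_u\Phi_{t,u}'\preceq\Phi_{t,u}K_u\Phi_{t,u}'.$$

Summing over $u$ proves (a).

Next let $z_u=\Phi_{u,s}z$. For $u<s$, put $a=K_u^{-1/2}z_{u+1}$, so that $K_u^{-1/2}z_u=(I-A)a$. Then

$$\kappa\|z_u\|^2_{V_u}+\|z_u\|^2_{H_u}=a'(I-A)^2(I+A)a\le\|a\|^2\le\kappa\|z_{u+1}\|^2_{V_{u+1}}.$$

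This proves (b), and summing gives $\sum_{u<s}\|z_u\|_{H_u}^2\le\kappa\|z\|_{V_s}^2$. By (6), $\|z\|^2_{H_s}\le\kappa\|z\|_{V_s}^2$. Finally, (b) and $V_u\succeq I$ give $\varepsilon^2\sum_{u\le s}\|z_u\|^2\le\varepsilon^2T\|z\|_{V_s}^2\le\kappa\|z\|_{V_s}^2$. Adding these three bounds proves (c). □

Lemma 4 holds on every sample path, so it applies to vectors $z$ that depend on the entire run.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, for $t<s\le T$ and given $\mathcal F_t$ with $t$ regular, $N_t(e_{t,s}(\theta^*))\le C_0L^{3/2}w_t$ with probability at least $1-3T^{-3}$.*

*Proof.* Conditioning on $\mathcal F_t$ fixes $N_t$ and $K_t$. Let $G_u=\Phi_{t,u}K_u$ if $u$ is regular, and $G_u=0$ otherwise. Then $G_u$ is $\mathcal F_u$-measurable. All sums below range over $t\le u<s$.

Let $Z_u=K_t^{-1/2}G_ux_ux_u'G_u'K_t^{-1/2}$. For regular $u$, Lemma 4(b) gives

$$\|Z_u\|=\kappa\|\Phi_{t,u}K_ux_u\|_{V_t}^2\le\|x_u\|^2_{K_u}\le1 .$$

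By Lemma 4(a), $\sum_u\mathbf E[Z_u\mid\mathcal F_u]\preceq I$. Since $Z_u^2\preceq Z_u$, we may apply (F2) to $Z_u-\mathbf E[Z_u\mid\mathcal F_u]$ with $a=6L$. It shows that $\sum_uZ_u\preceq(1+6L)I$ except with probability $de^{-9L/2}\le T^{-3}$. Also, $y_u^2\le16L$ for all $u$ except with probability $2Te^{-9L/2}\le T^{-3}$. Let $\Omega$ be the event that both bounds hold.

Fix $z$ and put $D_u=z'G_u(x_uy_u-H_u\theta^*)$. These are martingale differences with sum $z'e_{t,s}(\theta^*)$. We have $\mathbf E[y_u^2\mid\mathcal F_u,x_u]\le2$ and $(z'G_uH_u\theta^*)^2\le z'G_uH_uG_u'z$. Lemma 4(a) therefore gives

$$\sum_u\mathbf E[D_u^2\mid\mathcal F_u]\le2\|z\|_{K_t}^2,\qquad \sum_uD_u^2\le\big(32L(1+6L)+2\big)\|z\|_{K_t}^2\quad\text{on }\Omega .$$

The inequality $e^{a-a^2/6}\le1+a+a^2/3$ holds for all real $a$ (Delyon 2009). It implies that, for each real $\lambda$,

$$\mathbf E\exp\sum_u\Big(\lambda D_u-\frac{\lambda^2}6D_u^2-\frac{\lambda^2}3\mathbf E[D_u^2\mid\mathcal F_u]\Big)\le1 .$$

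Since $L\ge3$, it follows that

$$\mathbf E\big[\mathbf 1_\Omega\exp(\lambda z'e_{t,s}(\theta^*))\big]\le\exp(36\lambda^2L^2\|z\|_{K_t}^2).$$

By Chernoff's bound, $\zeta=\mathbf 1_\Omega\,e_{t,s}(\theta^*)$ satisfies the hypothesis of (F3) with $\tau=12L$. Apply (F3) with $B=B_t$ and $a=\sqrt{3L}$, and use (5). □

**4.3. The policy.** Set $\omega_t=C_0L^{3/2}\hat w_t$. Let $\hat y_u$ be the prediction $\tilde y_u$ of (F1) clipped to $[-1,1]$, and define

$$F_s(\theta)=\|\theta\|^2+\sum_{u<s}(x_u'\theta-\hat y_u)^2,\qquad F^*=F_{T+1}(\theta^*).$$

Always $F^*\le5T$. For $\theta=\theta^*$, the left side of (F1) has expectation $\mathbf E\sum_t(\tilde y_t-x_t'\theta^*)^2$. Clipping does not increase these errors, and $\mathbf E\max_ty_t^2=O(L)$. Hence

$$\mathbf EF^*=O(dL^2). \tag{9}$$

**Algorithm 1.** Start with no cuts. In each round $s=1,\dots,T$:

1. Let $\mu$ minimize $F_s$ subject to all cuts added so far.
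2. Use (S1) to check $N_t(e_{t,u}(\mu))\le2\omega_t$ for all $t<u\le s$ with $t$ regular.
3. If a check fails and returns $b$, add the cut $|b'e_{t,u}(\theta)|\le\omega_t$ and return to step 1.
4. Set $\mu_s=\mu$ and select $x_s$ as in Section 4.1.

If the cuts become infeasible, or their total number exceeds $5T$, the policy *gives up* and plays arbitrary oracle answers from then on. Those rounds are neither regular nor forced.

Let $\mathcal E$ be the event that $w_t\le\hat w_t$ and $N_t(e_{t,s}(\theta^*))\le\omega_t$ for all regular $t$ and all $s$ with $t\le s\le T$. By Lemmas 3 and 5, $\Pr(\mathcal E)\ge1-4/T$.

**Lemma 6.** *On $\mathcal E$ the policy does not give up. Moreover, with the convention $\mu_s=\theta^*$ for $s>T$, every positive integer $\ell$ satisfies*

$$\sum_{\substack{s\le T\\ \ell\,\mid\, s}}\|\mu_{s+\ell}-\mu_s\|_{V_s}^2\le F^*. \tag{10}$$

*Proof.* On $\mathcal E$, $\theta^*$ satisfies every cut. The optimal value in step 1 therefore lies in $[0,F^*]$. It never decreases, because cuts accumulate and $F_s$ is nondecreasing in $s$. As $F_s$ has Hessian $2V_s$, its constrained minimizer $\mu$ satisfies

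$$F_s(\theta)\ge F_s(\mu)+\|\theta-\mu\|_{V_s}^2\quad\text{for all feasible }\theta. \tag{11}$$

Suppose a new cut moves the minimizer by $\delta$. By (8) and Lemma 4(b),

$$\omega_t<|b'(I-\Phi_{t,u})\delta|\le2\sqrt\kappa\,\|b\|_{K_t}\|\delta\|_{V_s}.$$

On $\mathcal E$, (5) gives $\|b\|_{K_t}\le\omega_t/2$. Hence $\|\delta\|_{V_s}^2>1/\kappa\ge1$. By (11) each cut raises the optimal value by more than one, so there are at most $5T$ cuts.

For (10), let $f_s=F_s(\mu_s)$ for $s\le T$ and $f_s=F^*$ for $s>T$. For $s\le T$, the point $\mu_{s+\ell}$ satisfies the cuts defining $\mu_s$. So (11) gives

$$f_{s+\ell}\ge F_s(\mu_{s+\ell})\ge f_s+\|\mu_{s+\ell}-\mu_s\|_{V_s}^2,$$

and the sum telescopes. □

**4.4. The regret bound.** We now combine the tests with the bound on the movement of the estimates.

**Proposition 2.** *On $\mathcal E$,*

$$\sum_{t\text{ regular}}N_t(\theta^*-\mu_t)^2\le L^2\Big(32\sum_{t\text{ regular}}\omega_t^2+\frac{768\,\kappa d^2}{\rho^2}F^*\Big).$$

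*Proof.* Fix $s\le T$ and $\ell\ge1$, and let $\delta=\mu_{s+\ell}-\mu_s$. For regular $t\le s$, both $\mu_s$ and $\mu_{s+\ell}$ satisfy $N_t(e_{t,s}(\cdot))\le2\omega_t$. This is trivial for $t=s$, and otherwise follows from step 2 or from $\mathcal E$. By (8), $N_t((I-\Phi_{t,s})\delta)\le4\omega_t$. The triangle inequality and (7) then give

$$N_t(\delta)^2\le32\omega_t^2+\frac{256d^2}{\rho^2}\|\Phi_{t,s}\delta\|_{\bar H_t}^2 .$$

By Lemma 4(c), every set $J$ of regular rounds $t\le s$ satisfies

$$\sum_{t\in J}N_t(\delta)^2\le32\sum_{t\in J}\omega_t^2+\frac{768\,\kappa d^2}{\rho^2}\|\delta\|_{V_s}^2. \tag{12}$$

Let $s_i(t)=2^i\lceil t/2^i\rceil$. Then $s_0(t)=t$ and $s_L(t)>T$, so

$$N_t(\theta^*-\mu_t)^2\le L\sum_{i=0}^{L-1}N_t\big(\mu_{s_{i+1}(t)}-\mu_{s_i(t)}\big)^2. \tag{13}$$

Fix $i$ and group the regular rounds by the value $s=s_i(t)$. Within a group, $s_{i+1}(t)$ is constant and equals $s$ or $s+2^i$. The increment in (13) is thus either zero, or equal to $\mu_{s+2^i}-\mu_s$ with $s\le T$. Apply (12) to each group with a nonzero increment, and then apply (10) with $\ell=2^i$. The terms of level $i$ sum to at most $32\sum_t\omega_t^2+768\kappa d^2F^*/\rho^2$. Summing over the $L$ levels proves the claim. □

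*Proof of the regret bound in Theorem 1.* In a regular round, $\operatorname{tr}(K_tH_t)=\mathbf E[\|x_t\|_{K_t}^2\mid\mathcal F_t]$. Also $\varepsilon^2\sum_t\operatorname{tr}K_t\le d/\kappa$. Hence (4) and (7) give

$$\mathbf E\sum_{t\text{ regular}}\omega_t^2=O\Big(\frac{d^2L^4}{\kappa\rho^2}\Big).$$

Together with (9) and Proposition 2, this yields

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ regular}}N_t(\theta^*-\mu_t)^2\Big]=O\Big(\frac{d^2L^6}{\rho^2}\Big(\frac1\kappa+\kappa d\Big)\Big)=O\Big(\frac{d^{5/2}L^6}{\rho^2}\Big)=O(T). \tag{14}$$

The regret $R_T$ is the expectation of the sum over $t$ of the conditional regrets given $\mathcal F_t$. That sum never exceeds $2T$, so the complement of $\mathcal E$ contributes at most $8$. On $\mathcal E$, every round is forced or regular. Forced rounds contribute at most $4d^{3/2}L=O(\rho T)$. By Proposition 1 and (14), regular rounds contribute $O(\rho T)$. □

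*Remark 1.* The factor $1/\kappa+\kappa d$ in (14) explains the exponent. The first term pays for the noise in the tests, and the second pays for the delay before they detect an error. The lower bound exploits the same balance. Up to logarithmic factors, a hidden vertex can remain undetected while the policy gathers $\sqrt d$ bits about $\theta^*$, and its discovery reveals another $\sqrt d$ bits.

## 5. Implementation

In this section we supply the three operations and complete the proof of Theorem 1.

**Proposition 3.** *Operations (S1), (S2) and (S3) can be performed with $O(L)$, $O(L^2)$ and $O(d^2L^3)$ calls to the oracle of $X_t$, respectively.*

*Proof.* For (S1), check the auxiliary vectors directly. For fixed $h$, the inequality $|b(x,h)'z|\le\omega$ holds for all $x\in X_t$ if and only if

$$\max_{x\in X_t}\,(\omega\mu_t\pm hz)'(x-\bar x_t)\le\omega\rho h^2$$

for both signs. If this fails, the maximizer provides the required $b$. There are $|\mathcal S|=O(L)$ values of $h$.

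For (S2), assume $z\ne0$ and note that $\varepsilon\|z\|/\sqrt d\le N_t(z)\le2\|z\|/\rho$. Start with $\omega=2\|z\|/\rho$ and halve it until (S1) returns a vector $b$. This takes $O(L)$ steps, and at that point $|b'z|>\omega\ge N_t(z)/2$.

For (S3) we use the exchange procedure of Awerbuch and Kleinberg (2008). Start with the auxiliary vectors as the basis $b_1,\dots,b_d$, and let $z_1,\dots,z_d$ denote the dual basis. If (S2) applied to some $z_i$ returns $b$ with $|b'z_i|>2$, replace $b_i$ by $b$ and update the dual basis.

Each replacement more than doubles $|\det(b_1,\dots,b_d)|$, which stays between $\varepsilon^d$ and $(2/\rho)^d$. So there are $O(dL)$ replacements, each found with at most $d$ uses of (S2). At termination $N_t(z_i)\le4$ for all $i$. Every $b\in B_t$ equals $\sum_i(b'z_i)b_i$, and hence $|b'z|\le4\sum_i|b_i'z|$ for all $z$. □

Algorithm 1 executes steps 1 and 2 a total of $O(T)$ times. Step 1 is a convex quadratic program with $d$ variables and $O(T)$ linear inequalities. Step 2 consists of at most $T^2$ checks. The total number of oracle calls is therefore $O(T^3L+Td^2L^3)$ on every run, and the remaining computation is polynomial. This completes the proof of Theorem 1.

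*Remark 2.* The proof of Theorem 1 uses only compactness of $X_t$, so it applies to arbitrary nonempty compact action sets in $\mathbb B$.

## 6. Conclusions

For adaptively chosen polytopes and polynomial horizons $T\ge d^3$, replacing problem (1) by polynomially many linear optimizations raises the minimax regret by a factor $d^{1/4}$, up to logarithms. The factor becomes $d^{1/2}$ if earlier polytopes cannot be queried.

The lower bounds use both adaptivity and the restriction to oracle access. They do not rule out better polynomial-time policies for polytopes given by short explicit descriptions. We have not optimized the logarithmic factors or the number of oracle calls, and we have not tested the policy computationally.
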